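\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\letkp}{\ensuremath{\mathit{LET}_K^+}}
\newcommand{\fde}{\ensuremath{\mathit{FDE}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ebp}{\varepsilon_{\mathrm{BP}}}
\newcommand{\emap}{\varepsilon_{\mathrm{MAP}}}
\newcommand{\at}{\mathsf{p}}
\newcommand{\vT}{\mathsf{T}}
\newcommand{\vF}{\mathsf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Reliable beliefs over random parity theories:\\ An exact threshold for the language of \fde}
\author{Claude}
\date{Autonomous unpublished manuscript}

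\begin{document}
\maketitle

\begin{abstract}
Probability functions for the six-valued logic \letkp\ measure how much of the belief in a formula is reliable. We ask how much reliable belief can be extracted from partly unreliable evidence by a formula of limited size. We answer this for random regular parity theories, in which each of $n$ atoms occurs in $\ell\geq 3$ constraints of length $r>\ell$ and is unreliable, independently, with probability $\eps$. For every $\eps$ except one critical value, and for almost every atom, we determine the asymptotically optimal reliable belief among formulas over $\{\land,\lor,\neg\}$ that entail the atom modulo the theory and have size at most $\exp(cn^{1/7})$. It is the value reached by unit propagation, which formulas of constant size already approximate. The upper bound survives a small probability of error. With the reliability operator, in contrast, formulas of size $n^{O(\log n)}$ capture everything that the reliable evidence entails. For $(\ell,r)=(3,6)$, the two languages tolerate unreliability rates up to about $0.4294$ and $0.4881$, respectively. In the terms of coding theory, monotone formulas of size $\exp(cn^{1/7})$ do no better than belief propagation on random regular LDPC codes over the erasure channel.
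\end{abstract}

\section{Introduction}

Probability theories for incomplete and contradictory information have mostly been built on the Belnap--Dunn logic \fde. Dunn~\cite{dunn} gave each sentence four numbers, and Klein, Majer and Rafiee~Rad~\cite{klein} supplied complete axiomatizations and rules for updating. The Logics of Evidence and Truth add to \fde\ an operator $\circ$, which says that the information about a sentence is reliable. Probabilities for such a logic were studied by Rodrigues, Bueno-Soler and Carnielli~\cite{rodrigues}. Recently, Borja Mac\'ias, Coniglio and Hern\'andez-Tello~\cite{borja} developed them for the logic \letkp\ of~\cite{coniglio}, in which reliability propagates through the connectives. Their probability functions have six components. The first one, $b^\circ_\psi$, measures the \emph{reliable belief} in $\psi$.

This quantity depends on how a proposition is written. Suppose that a background theory makes $\at_1$ equivalent to the exclusive disjunction $\at_2\oplus\at_3$. Then $\at_1$ and $\at_1\lor(\at_2\oplus\at_3)$ express the same proposition, but the second formula can be reliably true when the evidence about $\at_1$ is unreliable. Thus reasoning can increase reliable belief. Two questions arise. How large an increase is possible in the language of \fde, with formulas of limited size? And does an agent gain anything by being able to speak about reliability?

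In this paper we answer both questions for random regular parity theories, whose sets of models are Gallager's low-density parity-check (LDPC) codes~\cite{gallager}. Each of $n$ atoms occurs in $\ell\geq3$ constraints of length $r>\ell$, and is unreliable with probability $\eps$, independently of the others. The simplest way to reason is unit propagation: when all atoms of a constraint but one are settled, so is the last. This is belief propagation (BP) on the erasure channel. It leaves unsettled an explicit fraction $\sigma(\eps)$ of the atoms, which jumps from zero to a positive value at a threshold $\ebp$~\cite{luby,ru}. Our main result (Theorem~\ref{thm:main}) says that, for $\eps\neq\ebp$ and almost every atom, the best reliable belief in an \fde-formula entailing that atom modulo the theory is
\[
\frac{1-\sigma(\eps)}{2},
\]
up to an arbitrarily small error. The answer is the same for every size bound between a large constant and $\exp(cn^{1/7})$. The obstacle is not a lack of information. For $(\ell,r)=(3,6)$ one has $\ebp\approx0.4294$, whereas the reliable evidence determines almost all atoms up to $\emap\approx0.4881$~\cite{mmu}. Formulas of quasi-polynomial size that use $\circ$ reach this second threshold (Corollary~\ref{cor:gap}).

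The closest earlier results belong to circuit complexity. On \fde-formulas, reliability propagates as in Kleene's three-valued logic. A failure to register a value that the evidence determines is known there as a \emph{hazard}~\cite{huffman}. Ikenmeyer et al.~\cite{ikenmeyer} proved that avoiding all hazards can have an exponential cost; see~\cite{arazi} for formulas. G\"o\"os et al.~\cite{goos} proved that monotone circuits need exponential size to decide the unsatisfiability of parity constraints. These bounds concern the worst case. Rossman~\cite{rossman} obtained superpolynomial average-case bounds for monotone formulas that detect cycles in random graphs. To our knowledge, no earlier lower bound for monotone or hazard-free formulas locates the BP threshold or determines the optimal performance above it.

The proof has two parts. The first is an analytic tool about bounded independence, in the line of~\cite{benjamini,braverman}; see~\cite{sheshadri} for a recent use of bounded independence in monotone complexity. It combines gate-by-gate polynomial approximation, an idea going back to Razborov~\cite{razborov}, with the complex-analytic smoothing estimates of~\cite{mendel,eskenazis}. As in~\cite{rossman}, a little noise is spent at each level of the formula. This tool does not apply directly, since the atoms of a parity theory are not even $r$-wise independent. The second part, which is the heart of the paper, removes this obstacle for every $\eps>\ebp$. After fixing a small fraction of the atoms, we write the reliable evidence as a local function of \emph{seeds} that are $\Omega(n)$-wise independent, even given the atom to be inferred. The construction borrows the sequential revelation of bits from the Maxwell decoder of~\cite{mmu}, and it is related to the sparse bases for random linear systems in~\cite{achlioptas,ibrahimi}.

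The paper is arranged as follows. Section~\ref{sec:logic} recalls what we need about \letkp. Section~\ref{sec:models} introduces the probability models and the known facts on unit propagation. Section~\ref{sec:independence} proves the analytic tool, and Section~\ref{sec:seeds} constructs the seeds. Section~\ref{sec:threshold} proves the main results, and Section~\ref{sec:final} discusses their limits.

\section{The logic \texorpdfstring{\letkp}{LETK+}}\label{sec:logic}

Let $\at_1,\ldots,\at_n$ be propositional variables, which we call atoms and identify with their indices. The \emph{size} of a formula is its number of occurrences of atoms. We only need the matrix semantics of~\cite{coniglio}, and we shall not use the implication.

\begin{definition}\textbf{(Six-valued semantics)}
The truth values form the lattice $\vF<\mathsf f<\mathsf b,\mathsf n<\mathsf t<\vT$, with $\mathsf b$ and $\mathsf n$ incomparable. The values $\vT,\mathsf t,\mathsf b$ are designated, and $\vT,\vF$ are called reliable. The connectives $\land$ and $\lor$ are meet and join. Negation exchanges $\vT$ with $\vF$ and $\mathsf t$ with $\mathsf f$, and fixes $\mathsf b$ and $\mathsf n$. The operator $\circ$ sends reliable values to $\vT$ and the others to $\vF$. An \fde-formula is a formula over $\{\land,\lor,\neg\}$.
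\end{definition}

\begin{obs}\label{obs:monotone}\textbf{(Inertia)}
The De Morgan laws push the negations of an \fde-formula $\psi$ to the atoms without changing its size. A meet is $\vT$ iff both arguments are, and a join is $\vT$ iff some argument is. So the statement ``$\psi$ has value $\vT$'' is a monotone Boolean formula, of the same size, in the $2n$ statements ``$\at_a$ has value $\vT$'' and ``$\at_a$ has value $\vF$''. In particular, it remains true when unreliable atoms change their values. Conversely, every monotone formula in these statements, without constants, arises in this way.
\end{obs}

\section{Twist Models for Parity Theories}\label{sec:models}

Fix integers $r>\ell\geq3$. We let $n$ tend to infinity through values for which $m=\ell n/r$ is an integer. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$.

\begin{definition}\textbf{(Random parity theory)}
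Let $G$ be a uniformly random simple bipartite graph with $n$ atoms of degree $\ell$ and $m$ checks of degree $r$. We identify a check with its set of neighbours, and also with the indicator vector of that set in $\mathbb F_2^n$. The theory $\Gamma$ says that each check contains an even number of true atoms. Its classical models form a subspace $C\subseteq\mathbb F_2^n$, and $C^\perp$ is the span of the checks.
\end{definition}

\begin{definition}\textbf{(Probability model with unreliability rate $\eps$)}
A state is a pair $(x,R)$ with $x\in C$ and $R\subseteq\{1,\ldots,n\}$. At this state, an atom $a\in R$ has value $\vT$ if $x_a=1$ and $\vF$ if $x_a=0$. The other atoms have value $\mathsf n$. We choose $x$ uniformly and, independently, put each atom in $R$ independently with probability $1-\eps$. Let $p_\eps(\psi)$ be the probability that $\psi$ is designated. The reliable belief in $\psi$ is
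\[
b^\circ_\eps(\psi)=p_\eps(\psi\land{\circ}\psi)=\Pr[\psi\text{ has value }\vT].
\]
A formula $\psi$ \emph{supports} $\at_i$ if $x_i=1$ at every state where $\psi$ has value $\vT$.
\end{definition}

For each $G$, this is a probability model in the sense of~\cite{borja}. By Observation~\ref{obs:monotone}, the reliable belief in an \fde-formula would not change if the unreliable atoms took arbitrary values among $\mathsf t,\mathsf b,\mathsf n,\mathsf f$. By the same observation, an \fde-formula $\psi$ supports $\at_i$ iff $\Gamma,\psi\models\at_i$ classically, that is, iff $p_0(\psi\land\neg\at_i)=0$.

\begin{definition}\textbf{(Unit propagation)}
Let $K$ be the least superset of $R$ such that no check has exactly one atom outside $K$, and let $S$ be its complement. A check is \emph{inner} if it is contained in $K$, and \emph{residual} otherwise.
\end{definition}

The outcome of unit propagation is described by the function $f_\eps(z)=\eps\,(1-(1-z)^{r-1})^{\ell-1}$. Let $\xi(\eps)$ be its largest fixed point in $[0,1]$, and put
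\[
y(\eps)=1-(1-\xi(\eps))^{r-1},\qquad \sigma(\eps)=\eps\,y(\eps)^\ell=\xi(\eps)y(\eps),\qquad \ebp=\min_{0<z\leq1}\frac{z}{f_1(z)}.
\]

\begin{lemma}\label{lem:fixed}
We have $0<\ebp<1$, and $\xi(\eps)=0$ for $\eps<\ebp$. On $(\ebp,1]$ the function $\xi$ is positive, continuous and increasing, $\xi(1)=1$, and
\[
f_\eps'(\xi)=(\ell-1)(r-1)\,\eps\,y^{\ell-2}(1-\xi)^{r-2}<1.
\]
\end{lemma}

\begin{proof}
On $(0,1)$ the function
\[
\frac{zf_\eps'(z)}{f_\eps(z)}=\frac{(\ell-1)(r-1)}{\sum_{j=0}^{r-2}(1-z)^{-j}}
\]
decreases strictly from $\ell-1\geq2$ to $0$. Let $z_*$ be the point where it equals $1$. Then $z/f_1(z)$ decreases up to $z_*$, and increases strictly from $\ebp$ to $1$ on $[z_*,1]$. The positive fixed points of $f_\eps$ are the solutions of $z/f_1(z)=\eps$. So there are none below $\ebp$, and above it $\xi$ is the inverse of the increasing branch. Finally, $\xi>z_*$ gives $f'_\eps(\xi)<1$.
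\end{proof}

It is useful to follow all rates at once. Give the atoms independent times $U_a$, uniform in $[0,1]$, and take $R=\{a:U_a\leq1-\eps\}$. For $a\in c$ define
\begin{equation}\label{eq:messages}
t^0_{a\to c}=U_a,\qquad t^d_{c\to a}=\max_{a'\in c,\ a'\neq a}t^d_{a'\to c},\qquad t^{d+1}_{a\to c}=\min\Big(U_a,\ \min_{c'\ni a,\ c'\neq c}t^d_{c'\to a}\Big).
\end{equation}

\begin{obs}\label{obs:local}\textbf{(Local behaviour)}
By induction, these numbers do not increase with $d$. Moreover, $t^d_{a\to c}\leq1-\eps$ implies $a\in K$, and $t^d_{c\to a}\leq1-\eps$ implies that $c$ is inner. On the infinite $(\ell,r)$-regular tree, the arguments of each maximum and minimum are independent. Hence $\Pr[t^d_{a\to c}>1-\eps]$ is the $(d+1)$-st iterate of $f_\eps$ at $1$, and it decreases to $\xi(\eps)$. Consequently, there are numbers $\sigma_d(\eps)\to\sigma(\eps)$ with the following property: if the ball of radius $2d+2$ around an atom is a tree, then propagation inside that ball fails to reach the atom with probability at most $\sigma_d(\eps)$.

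For each fixed radius, w.h.p.\ all but $o(n)$ balls of $G$ are trees. By Chebyshev's inequality, the fraction of atoms or checks at which an event of bounded radius occurs therefore converges in probability to its probability on the tree.
\end{obs}

In the \emph{configuration model}, the $\ell n$ half-edges of the atoms are matched uniformly with those of the checks, and incidences are counted with multiplicity. The result is simple with probability bounded away from zero, and is then distributed as $G$. So statements that hold w.h.p.\ in this model also hold w.h.p.\ for $G$. We use the following known results; see~\cite{luby}, \cite{mmu} and~\cite[Chapter~3]{ru}.

\begin{proposition}\label{prop:known}
In the configuration model the following hold.
\begin{enumerate}
\item Let $\ebp<\eps<1$. In probability, $|S|/n\to\sigma(\eps)$, and for $2\leq j\leq r$ the fraction of checks with exactly $j$ edges to $S$ tends to $\binom rj\xi^j(1-\xi)^{r-j}$. Given its degrees, the graph between $S$ and the residual checks is a uniform configuration.
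\item Let $(\ell,r)=(3,6)$. There is a number $\emap\approx0.4881$ such that, for $\eps<\emap$, the expected fraction of atoms $i$ for which $x_i$ is not determined by $x_R$ tends to $0$.
\end{enumerate}
\end{proposition}

\section{Reliable Belief and Bounded Independence}\label{sec:independence}

A random vector $z\in\{0,1\}^N$ is \emph{$k$-wise uniform} if every set of at most $k$ coordinates is uniformly distributed. We show that a little unreliability prevents small formulas from telling two such vectors apart.

Norms in this section refer to the standard Gaussian measure on $\mathbb R^N$. Let $\N$ be the operator that multiplies Hermite polynomials of degree $d$ by $d$. Recall that $e^{-\tau\N}h(Y)=\E[h(Y')\mid Y]$, where $Y'=e^{-\tau}Y+\sqrt{1-e^{-2\tau}}\,Y''$ and $Y,Y''$ are independent standard Gaussian vectors. The next lemma is a Gaussian, dual form of estimates in~\cite{mendel} and~\cite[Theorem~11]{eskenazis}. We include a proof.

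\begin{lemma}\label{lem:approx}
Let $0<\tau,\eta\leq1/2$ and let $h:\mathbb R^N\to[0,1]$ be measurable. There is a real polynomial $Q$ of degree $O(\tau^{-2}\log\frac1{\tau\eta})$ with $\|e^{-\tau\N}h-Q\|_6\leq\eta$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Polynomials are dense in $L^6$ and $e^{-\tau\N}$ is a contraction. So we may assume instead that $h$ is a real polynomial with $\|h\|_6\leq2$, and aim at error $\eta/2$.

For a complex polynomial $g$, integration by parts gives
\[
\E\big[|g|^4\bar g\,\N g\big]=3\,\E\big[|g|^4|\nabla g|^2\big]+2\,\E\Big[g\bar g^3\sum_j(\partial_jg)^2\Big].
\]
If $\operatorname{Re}\zeta\geq\frac23|\zeta|$, the product of this number with $\zeta$ has nonnegative real part. Taking $g=e^{-u\zeta\N}h$, we see that $\|e^{-u\zeta\N}h\|_6^6$ does not increase with $u\geq0$. Thus $\|e^{-\zeta\N}h\|_6\leq2$ for such $\zeta$.

On the closed unit disc let $\chi(w)=w\exp(-40\sqrt{1-w})$. For $w=e^{iu}$ with $|u|\leq\pi$, put $\omega=\sqrt{1-w}$. Then $|\arg\omega|\leq\pi/4$ and $|u|\leq\frac\pi2|\omega|^2\leq2.3|\omega|$. So $\chi(w)=e^{-\zeta}$ with $\zeta=40\omega-iu$, and
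\[
\operatorname{Re}\zeta\geq\tfrac{40}{\sqrt2}|\omega|\geq\tfrac23\cdot42.3\,|\omega|\geq\tfrac23|\zeta|.
\]
Let $h_d$ be the Hermite components of $h$, and expand $\sum_d\chi(w)^dh_d=\sum_{j\geq0}w^jH_j$. Since $\chi(0)=0$, each $H_j$ is a real polynomial of degree at most $j$. Cauchy's formula on the unit circle gives $\|H_j\|_6\leq2$.

Choose $v\in(0,1)$ with $\chi(1-v)=e^{-\tau}$. Then $\tau=40\sqrt v-\log(1-v)$, so $v\leq1/1600$ and $\tau\leq41\sqrt v$. The polynomial $Q=\sum_{j\leq D}(1-v)^jH_j$ is within $2e^{-vD}/v$ of $e^{-\tau\N}h$. Since $v\geq(\tau/41)^2$, a degree $D$ of the stated order suffices.
\end{proof}

For $z\in\{0,1\}^N$, let $z^{(\beta)}$ be the partial assignment obtained by erasing each coordinate independently with probability $\beta$. At an erased coordinate, both literals ``$z_j=0$'' and ``$z_j=1$'' are false.

\begin{proposition}\label{prop:compare}
There is an absolute constant $C_0$ with the following property. Let $0<\beta,\delta\leq1/2$, and let $\Phi$ be a monotone formula of size at most $s$ in these literals. Put $L=\log(2s/(\beta\delta))$. If $z$ and $\tilde z$ are $k$-wise uniform with $k\geq C_0\beta^{-4}L^7$, then
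\[
\Pr[\Phi(z^{(\beta)})]\leq\Pr[\Phi(\tilde z)]+\delta.
\]
\end{proposition}

\begin{proof}
We may assume that $\Phi$ contains no constants and that $N\leq s$. A monotone formula of size $s$ is equivalent to a monotone formula of depth $O(\log 2s)$~\cite{wegener}. After padding, $\Phi$ is a complete binary tree of depth $d$, with $1\leq d=O(L)$. Replace ``$z_j=1$'' by $Y_j$, ``$z_j=0$'' by $-Y_j$, conjunction by minimum and disjunction by maximum. Each node $v$ then computes a function $g_v:\mathbb R^N\to\mathbb R$ that is $1$-Lipschitz for the maximum norm. Let $g$ be the function at the root.

Let $Y$ be a standard Gaussian vector, and let $X$ be a vector any $k$ coordinates of which are independent standard Gaussians. We claim that, for every real $\theta$,
\begin{equation}\label{eq:levy}
\Pr[g(X)>\theta+\beta/2]\leq\Pr[g(Y)>\theta]+\delta/2.
\end{equation}

Put $\lambda=\beta/(4d)$, $\eta=2^{-d}(\delta/100)^2$, $\tau=\lambda^2/(4\log(2s/\eta^2))$ and $\theta_e=\theta+\beta/2-2\lambda e$. For a leaf $v$, let $J_v$ be the indicator of $g_v>\theta_0$. For a node $v$ of height $e\geq1$, let $J_v=e^{-\tau\N}\mathbf 1[g_v>\theta_e+\lambda]$. The coordinates of $Y-Y'$ have variance at most $2\tau$, so $\Pr[\|Y-Y'\|_\infty>\lambda]\leq2s\exp(-\lambda^2/(4\tau))=\eta^2$. By the Lipschitz property,
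\begin{equation}\label{eq:sides}
\E\big[J_v\mathbf 1[g_v\leq\theta_e]\big]\leq\eta^2,\qquad \E\big[(1-J_v)\mathbf 1[g_v>\theta_{e-1}]\big]\leq\eta^2.
\end{equation}
The first inequality also holds for leaves, with $e=0$.

Let $v$ have children $a,b$. If $v$ is a minimum, then~\eqref{eq:sides} gives $\E[J_aJ_b(1-J_v)]\leq3\eta^2$. If $v$ is a maximum, the same bound holds for $J_a(1-J_v)$ and for $J_b(1-J_v)$. These products take values in $[0,1]$, so their $L^2$ norms are at most $2\eta$.

By Lemma~\ref{lem:approx}, each internal node has a polynomial $Q_v$ of degree at most $D=O(\beta^{-4}L^7)$ with $\|Q_v-J_v\|_6\leq\eta$. At leaves put $Q_v=J_v$. Replace every $J$ by the corresponding $Q$ in the products above. We obtain fewer than $2^{d+1}$ functions $W$, and H\"older's inequality gives $\|W\|_2\leq2\eta+(1+\eta)^3-1\leq9\eta$. Each $W^2$ is a sum of functions of at most $6D$ coordinates. For large $C_0$ we have $k\geq6D$, so $\E W(X)^2\leq81\eta^2$. Hence, outside an event of probability $162\cdot2^d\eta$, all the numbers $|W(X)|$ are at most $\sqrt\eta$.

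When this happens, $g_v(X)>\theta_0$ implies $|1-Q_v(X)|\leq4\sqrt\eta$ for every node $v$. This is clear at leaves. At an internal node, the relevant children satisfy $Q_a(X)\geq1/2$ by induction, and we divide the bound on $W(X)$ by these factors. At the root, $\theta_d=\theta$ and
\[
\E Q(X)^2=\E Q(Y)^2\leq\E J(Y)+3\eta\leq\Pr[g(Y)>\theta]+4\eta.
\]
Therefore $\Pr[g(X)>\theta_0]\leq\Pr[g(Y)>\theta]+4\eta+8\sqrt\eta+162\cdot2^d\eta$, which proves~\eqref{eq:levy}.

Now let $X_j=(2z_j-1)|Y_j|$ and $\tilde X_j=(2\tilde z_j-1)|Y_j|$, with $Y$ independent of $z$ and $\tilde z$. Choose $b$ with $\Pr[|Y_1|\leq b]=\beta$, and note that $b\geq\beta$. Erasing the coordinates with $|Y_j|\leq b$ shows that $\Pr[\Phi(z^{(\beta)})]=\Pr[g(X)>b]$. Apply~\eqref{eq:levy} to $g$ and $X$ with $\theta=\beta/2$. Then apply it to $-g$, which has the same form, and $\tilde X$ with $\theta=-\beta/2$. We get
\[
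\Pr[g(X)>b]\leq\Pr[g(Y)>\beta/2]+\delta/2\leq\Pr[g(\tilde X)\geq0]+\delta.
\]
Since $g(\tilde X)\neq0$ almost surely, the last probability is $\Pr[\Phi(\tilde z)]$.
\end{proof}

\section{Seeds for the Reliable Evidence}\label{sec:seeds}

Throughout this section, $\ebp<\eps<1$ and $\rho=1-\eps$. Probabilities refer to both $G$ and the times $U_a$. We first show that most atoms have only nearby consequences. Then we locate the short linear relations, and finally we combine the two facts.

\subsection{Local consequences}

\begin{definition}\textbf{(Derivation scheme)}
A derivation scheme is a matching in $G$ that uses only inner checks. We write $a'\rightsquigarrow a$ if $a'\neq a$ and $a'$ belongs to the check matched to $a$. An atom $a_0$ is \emph{$M$-deep} if there is a walk $a_0\rightsquigarrow a_1\rightsquigarrow\cdots\rightsquigarrow a_M$, possibly with repetitions.
\end{definition}

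Thus $x_a=\sum_{a'\rightsquigarrow a}x_{a'}$ for every matched atom $a$ and every $x\in C$.

\begin{lemma}\label{lem:scheme}
For every $\eta>0$ there is $M\geq1$ such that the following holds for every $\eta'>0$. W.h.p.\ there is a derivation scheme with at most $\eta n$ $M$-deep atoms and at most $\eta'n$ unmatched inner checks.
\end{lemma}

\begin{proof}
We first work on the infinite tree. Let $t_{a\to c}$ and $t_{c\to a}$ be the limits of the numbers in~\eqref{eq:messages}; they satisfy the same recursions. By Observation~\ref{obs:local} and the continuity in Lemma~\ref{lem:fixed}, for $\theta\in[0,\rho]$ we have
\[
\Pr[t_{a\to c}>\theta]=\xi(1-\theta),\qquad\Pr[t_{c\to a}>\theta]=y(1-\theta),
\]
and these laws have no point masses in $[0,\rho]$. Match $c$ to $a$ when
\begin{equation}\label{eq:rule}
t_{c\to a}<\min(t_{a\to c},\rho).
\end{equation}
In that case $t_{a\to c}$ is the unique largest time entering $c$, and $t_{c\to a}$ is the unique smallest time entering $a$. So this is a matching. The $r$ times entering a check are independent. Almost surely, the check is matched iff at most one of them exceeds $\rho$, which has probability
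\[
\pi=(1-\xi)^r+r\xi(1-\xi)^{r-1},\qquad \xi=\xi(\eps).
\]

Consider a walk $a_0\rightsquigarrow\cdots\rightsquigarrow a_M$, with $c_e$ matched to $a_e$. Consecutive checks are distinct, so $a_0,c_1,a_1,\ldots,c_M,a_M$ is a path in the tree. Put $\theta_e=t_{c_e\to a_e}<\rho$. For $1\leq e<M$ we have:
\begin{itemize}
\item the $r-2$ times entering $c_e$ from outside the path are at most $\theta_e$;
\item $U_{a_e}$ and the $\ell-2$ times entering $a_e$ from outside the path exceed $\theta_e$, by~\eqref{eq:rule};
\item consequently $t_{a_e\to c_{e+1}}=\theta_e$, and so $\theta_{e+1}\geq\theta_e$.
\end{itemize}
By Lemma~\ref{lem:fixed} and compactness, there are $\lambda<1$ and a division of $[0,\rho]$ into $g$ intervals $[\theta',\theta'']$, each of which satisfies
\[
(\ell-1)(r-1)\cdot(1-\xi(1-\theta''))^{r-2}\cdot(1-\theta')\,y(1-\theta')^{\ell-2}\leq\lambda.
\]
Indeed, for $\theta'=\theta''$ the left side is the derivative in Lemma~\ref{lem:fixed} at the rate $1-\theta'$.

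Fix a path, and fix intervals that are to contain $\theta_1,\ldots,\theta_{M-1}$. By the third item, there are at most $M^g$ choices of intervals. The variables in the first two items depend on disjoint parts of the tree, so they are independent. Each choice therefore has probability at most $(\lambda/((\ell-1)(r-1)))^{M-1}$. There are $\ell(r-1)((\ell-1)(r-1))^{M-1}$ paths from $a_0$. Hence $a_0$ is $M$-deep with probability at most $\ell rM^g\lambda^{M-1}$. Choose $M$ so that this is less than $\eta/2$.

Now use rule~\eqref{eq:rule} with $t^d$ in place of $t$, and discard the pairs whose atom is chosen by more than one check. This defines a matching by a rule of bounded radius. In $G$ it is a derivation scheme, by Observation~\ref{obs:local}. On the tree, the two sides of~\eqref{eq:rule} are almost surely different, so the status of each edge agrees with its limiting status for all large $d$. Fix $d$ so that a check is matched with probability at least $\pi-\eta'/2$ and an atom is $M$-deep with probability less than $3\eta/4$. The corresponding fractions in $G$ converge to these probabilities. The fraction of inner checks tends to $\pi$ by Proposition~\ref{prop:known}, and $m<n$. This proves the lemma.
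\end{proof}

\subsection{Short relations}

Both lemmas below are first-moment estimates in the configuration model. We write
\[
q(w)=\sum_{j\text{ even}}\binom\ell jw^j=\frac{(1+w)^\ell+(1-w)^\ell}{2}.
\]

\begin{lemma}\label{lem:residual}
There is $\alpha>0$ with the following property. Call a set $T$ of at most $\alpha n$ residual checks \emph{exceptional} if the sum of its members has at most one nonzero coordinate in $S$. W.h.p.\ the union $T^*$ of all exceptional sets has at most $n^{2/3}$ elements.
\end{lemma}

\begin{proof}
Condition on the degrees of the graph between $S$ and the residual checks. It has $E=\ell|S|$ edges and $m_2$ checks of degree two, and its other checks have larger degree. By Proposition~\ref{prop:known} and Lemma~\ref{lem:fixed}, we may assume that $E$ and $m_2$ are of order $n$ and that
\[
\frac{2(\ell-1)m_2}{E}=\frac{(\ell-1)(r-1)\,\xi(1-\xi)^{r-2}}{y}+o(1)=f'_\eps(\xi)+o(1)\leq\lambda
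\]
for a constant $\lambda<1$.

We count the exceptional sets with $D$ half-edges in this graph, where $2\leq D\leq r\alpha n$. Put $z^2=D/(2m_2)$ and $w^2=D/((\ell-1)E)$. For small $\alpha$ we have $z,w\leq1$. The number of sets of checks with $D$ half-edges is at most
\[
z^{-D}\exp(m_2z^2+mz^3)=z^{-D}\exp\big(D/2+O(D\sqrt\alpha)\big).
\]
The half-edges of such a set are matched to a uniform $D$-subset of the $E$ half-edges of $S$. The number of $D$-subsets that meet at most one atom an odd number of times is at most
\[
w^{-D}q(w)^{|S|}\,(1+2^\ell|S|w)\leq O(\sqrt{nD})\,w^{-D}\exp\big(D/2+O(D\alpha)\big).
\]
Also, $\binom ED^{-1}\leq D!/(E-D)^D\leq O(\sqrt D)\,(D/(eE))^D\exp(O(D\alpha))$. Multiplying the three bounds, the expected number of exceptional sets with $D$ half-edges is at most
\[
O(D\sqrt n)\,\lambda^{D/2}\exp\big(O(D\sqrt\alpha)\big).
\]
The implied constants do not depend on $\alpha$. For small $\alpha$ the bound therefore decays geometrically in $D$. Each such set has at most $D$ checks, so $\E|T^*|=O(\sqrt n)$, and Markov's inequality applies.
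\end{proof}

\begin{lemma}\label{lem:dual}
For every $\alpha>0$ there is $\kappa>0$ such that, w.h.p., every vector of $C^\perp$ of weight at most $\kappa n$ is a sum of at most $\alpha n$ checks.
\end{lemma}

\begin{proof}
We may assume that $\alpha<1/(2r)$, and we shall take $\kappa<1/2$. Consider the sum of a set $T$ of more than $\alpha n$ checks. Suppose first that $|T|\geq m-\alpha n$. If $\ell$ is even, all the checks together sum to zero, so $T$ can be replaced by its complement. If $\ell$ is odd, they sum to the all-ones vector, so the sum of $T$ has weight at least $n-r\alpha n>\kappa n$.

In the remaining case $\theta=|T|/m$ lies in $[\alpha,1-\alpha]$. Let $H$ be the binary entropy function with natural logarithms, and define $w$ by $w^{\ell/(\ell-1)}=\theta/(1-\theta)$. Clarkson's inequality~\cite{clarkson} states that $|1+w|^\ell+|1-w|^\ell\leq2(1+w^{\ell/(\ell-1)})^{\ell-1}$. It gives
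\[
w^{-\theta\ell}q(w)\leq e^{(\ell-1)H(\theta)}.
\]
The half-edges of $T$ are matched to a uniform set of $\theta\ell n$ half-edges of atoms. There are at least $e^{\ell nH(\theta)}/(\ell n+1)$ such sets. Those that meet at most $\kappa n$ atoms an odd number of times number at most
\[
w^{-\theta\ell n}q(w)^n\sum_{j\leq\kappa n}\binom nj(1+w)^{\ell j}\leq\exp\Big(n\big[(\ell-1)H(\theta)+H(\kappa)+O_\alpha(\kappa)\big]\Big).
\]
There are at most $e^{mH(\theta)}$ choices of $T$. So the expected number of sets of this size whose sum has weight at most $\kappa n$ is at most
\[
(\ell n+1)\exp\Big(n\big[-(1-\ell/r)H(\alpha)+H(\kappa)+O_\alpha(\kappa)\big]\Big).
\]
For small $\kappa$ this tends to zero exponentially, and we sum over the sizes of $T$.
\end{proof}

\subsection{The representation}

\begin{proposition}\label{prop:seeds}
Let $\ebp<\eps<1$. There are constants $B\geq2$ and $\kappa'>0$ such that w.h.p.\ there exist disjoint sets $P$ (pinned atoms) and $Z$ (seeds) contained in $K$, and a set $S^\circ\subseteq S$ with $|S\setminus S^\circ|\leq rn^{2/3}$, with the following properties.
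\begin{enumerate}
\item For each $a\in K$ there are a linear form $\Lambda_a$ and a set $Z(a)\subseteq Z$ such that
\[
x_a=\Lambda_a(x_P)+\sum_{j\in Z(a)}x_j\qquad\text{for all }x\in C.
\]
Each set $Z(a)$ has at most $B$ elements, and each seed belongs to at most $B$ of these sets.
\item Let $i\in S^\circ$ and let $x$ be uniform in $C$. Then $x_i$ is uniform and independent of $x_P$. Given $x_P$ and $x_i$, the vector $x_Z$ is $\lfloor\kappa'n\rfloor$-wise uniform.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\alpha$ from Lemma~\ref{lem:residual}, then $\kappa$ from Lemma~\ref{lem:dual}, and then $M$ from Lemma~\ref{lem:scheme} with $\eta=\kappa/4$. Let $B$ bound the number of vertices in a ball of radius $2M$. Take a derivation scheme as in Lemma~\ref{lem:scheme} with $\eta'=\kappa/(8B)$. Call a check \emph{bad} if it is inner and unmatched, or if it belongs to $T^*$.

Let $Z$ consist of the unmatched atoms of $K$ that are not $M$-deep and are at distance more than $2M$ from every bad check. Let $P$ consist of the $M$-deep atoms and the remaining unmatched atoms of $K$. Let $S^\circ$ consist of the atoms of $S$ that belong to no check of $T^*$. For large $n$,
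\[
|P|\leq\kappa n/4+B(\eta'n+n^{2/3})\leq\kappa n/2.
\]

\emph{Item 1.} Put $Z(a)=\emptyset$ for $a\in P$ and $Z(a)=\{a\}$ for $a\in Z$. Every other atom $a\in K$ is matched, and we let $Z(a)$ be the symmetric difference of the sets $Z(a')$ with $a'\rightsquigarrow a$. The recursion stops within $M$ steps, since an atom reached in $M$ steps is $M$-deep. Define $\Lambda_a$ by the same recursion, starting from $x_a$ for $a\in P$ and from $0$ for $a\in Z$. The identity follows. If $j\in Z(a)$, there is a walk of fewer than $M$ steps from $j$ to $a$, so their distance in $G$ is at most $2M-2$. This gives the two bounds.

\emph{Item 2.} For a seed $j$, let $b_j\in\mathbb F_2^n$ be the indicator of $\{a\in K:j\in Z(a)\}$. Its support meets $P\cup Z\cup S$ exactly in $j$. We claim that $b_j$ is orthogonal to every matched check and every bad check.
\begin{itemize}
\item For a check matched to an atom outside $P$, this is the recursion.
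\item If a check is matched to $a\in P$, then $a$ is $M$-deep, and so are all $a'\rightsquigarrow a$. Thus the check is contained in $P$, where $b_j$ vanishes.
\item A bad check is too far from $j$ to meet the support of $b_j$.
\end{itemize}

Put $\kappa'=\kappa/3$. Let $i\in S^\circ$ and $J\subseteq Z$ with $|J|\leq\kappa'n$. Suppose that $w\in C^\perp$ is supported in $P\cup J\cup\{i\}$. Its weight is at most $\kappa n$, so it is the sum of a set $T$ of at most $\alpha n$ checks. Inner checks do not meet $S$, and $w$ vanishes on $S\setminus\{i\}$. Hence the residual members of $T$ form an exceptional set, and they lie in $T^*$. It follows that no member of $T$ contains $i$, so $w_i=0$. It also follows that every member of $T$ is matched or bad. By the claim, $w_j=\langle w,b_j\rangle=0$ for all $j\in J$.

So $w$ is supported in $P$. In other words, on $C$ the coordinates in $J\cup\{i\}$ are linearly independent modulo those in $P$. They are therefore jointly uniform given $x_P$.
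\end{proof}

\section{The Threshold}\label{sec:threshold}

\subsection{The language of \texorpdfstring{\fde}{FDE}}

\begin{theorem}\label{thm:main}
Let $r>\ell\geq3$, let $\eps\in(0,1)$ with $\eps\neq\ebp$, and let $0<\delta<1$. There are constants $s_0$ and $c>0$ such that, w.h.p.\ over $G$, the following hold for all but $\delta n$ atoms $i$.
\begin{enumerate}
\item Some \fde-formula $\psi$ of size at most $s_0$ is classically equivalent to $\at_i$ modulo $\Gamma$ and satisfies
\[
b^\circ_\eps(\psi)\geq\frac{1-\sigma(\eps)}2-\delta.
\]
\item Every \fde-formula $\psi$ of size at most $\exp(cn^{1/7})$ satisfies
\[
b^\circ_\eps(\psi)\leq\frac{1-\sigma(\eps)}2+2\,p_0(\psi\land\neg\at_i)+\delta.
\]
The formula may depend arbitrarily on $G$ and $i$. The middle term vanishes when $\psi$ supports $\at_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that each item fails for at most $\delta n/2$ atoms.

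\emph{Item 1.} Apply Proposition~\ref{prop:seeds} at a rate so close to $1$ that $\sigma$ exceeds $1-\delta/4$. It shows that, w.h.p., $x_i$ is uniform for all but $\delta n/3$ atoms $i$. Choose $d$ with $\sigma_d(\eps)\leq\sigma(\eps)+\delta$, and discard also the $o(n)$ atoms whose ball of radius $2d+2$ is not a tree.

Consider the nonempty conjunctions of literals on distinct atoms of the ball around $i$. Let $\psi$ be the disjunction of those that entail $\at_i$ modulo $\Gamma$. It has bounded size and $\at_i$ is one of its disjuncts, so it is equivalent to $\at_i$ modulo $\Gamma$. Suppose that $x_i=1$ and that propagation inside the ball reaches $i$. Then the reliably true literals of the ball form a disjunct, and $\psi$ has value $\vT$. Since $x$ and $R$ are independent, $b^\circ_\eps(\psi)\geq(1-\sigma_d(\eps))/2$.

\emph{Item 2.} Write $\psi(x)$ for the classical value of $\psi$, and put $e=p_0(\psi\land\neg\at_i)$. By Observation~\ref{obs:monotone}, $\psi$ can have value $\vT$ at $(x,R)$ only if $\psi(x)=1$. Moreover,
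\begin{equation}\label{eq:trivial}
\Pr[\psi(x)=1]\leq1/2+e.
\end{equation}
This settles the case $\eps<\ebp$, in which $\sigma(\eps)=0$.

Let $\eps>\ebp$. Choose $\eps'\in(\ebp,\eps)$ with $\sigma(\eps')\geq\sigma(\eps)-\delta$. We generate $R$ in two stages. First draw $R'$ with unreliability rate $\eps'$. Then delete each of its elements independently with probability $\gamma=(\eps-\eps')/(1-\eps')$. Apply Proposition~\ref{prop:seeds} to $R'$, and set $S^\circ=\emptyset$ when its conclusion fails.

For fixed $G$, let $\pi_i=\Pr[i\in S^\circ]$. By Propositions~\ref{prop:known} and~\ref{prop:seeds}, the average of the $\pi_i$ tends to $\sigma(\eps')$ in probability. By Observation~\ref{obs:local}, w.h.p.\ all but $o(n)$ of them are at most $\sigma(\eps')+\delta^2/16$. Hence, w.h.p., all but $\delta n/2$ atoms satisfy
\begin{equation}\label{eq:pi}
\pi_i\geq\sigma(\eps')-\delta/2.
\end{equation}

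Fix such an atom $i$ and an \fde-formula $\psi$ of size $s$. Condition on a first stage with $i\in S^\circ$, and on $x_P$. Put $z=x_Z$. In the monotone formula of Observation~\ref{obs:monotone}, replace the statements about atoms outside $R'$ by false. For $a\in R'$, each value of $x_a$ amounts to a parity condition on the seeds in $Z(a)$. Replace the corresponding statement by the disjunction of all complete assignments to $Z(a)$ that meet this condition, each written as a conjunction of literals. We obtain a monotone formula $\Phi$ in the literals of $z$, of size at most $B2^Bs$. It does not depend on $x_i$. By construction, $\Phi(z)$ holds iff $\psi$ has value $\vT$ at $(x,R')$. In particular, $\Phi(z)$ implies $\psi(x)=1$.

We now couple the second stage with an erasure of seeds at rate $\beta=(\gamma/B)^B$. For each pair $(a,j)$ with $a\in R'$ and $j\in Z(a)$, toss an independent coin that shows heads with probability $\gamma/B$. Delete the atom $a$ if some of its coins show heads. This has probability at most $\gamma$, and an additional independent deletion makes it exactly $\gamma$. Mark the seed $j$ if all of its coins show heads. This has probability at least $\beta$. Erase each marked seed independently, with the probability that makes its total chance of erasure exactly $\beta$.

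The deletions of atoms are mutually independent, and so are the erasures of seeds. If $a$ survives in $R$, then no seed of $Z(a)$ is erased. So whenever $\psi$ has value $\vT$ at $(x,R)$, the formula $\Phi$ holds at $z^{(\beta)}$.

Given $x_P$, the vector $z$ is $\lfloor\kappa'n\rfloor$-wise uniform, and it remains so if we also condition on $x_i=0$. The numbers $B$, $\beta$ and $\kappa'$ are constants. If $s\leq\exp(cn^{1/7})$ with $c$ small and $n$ large, Proposition~\ref{prop:compare} applies to these two laws of $z$, with error $\delta/4$. Thus, still given the first stage and $x_P$,
\[
\Pr[\psi\text{ has value }\vT]\leq\Pr[\Phi(z^{(\beta)})]\leq\Pr[\Phi(z)\mid x_i=0]+\frac\delta4\leq2\Pr[\psi(x)=1,\ x_i=0]+\frac\delta4.
\]
The last step uses that $x_i$ is uniform given $x_P$. Averaging over $x_P$ gives the bound $2e+\delta/4$ for every first stage with $i\in S^\circ$. For the other first stages we use~\eqref{eq:trivial}. By~\eqref{eq:pi} and the choice of $\eps'$,
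\[
b^\circ_\eps(\psi)\leq\frac{1-\pi_i}2+2e+\frac\delta4\leq\frac{1-\sigma(\eps)}2+2e+\delta.\qedhere
\]
\end{proof}

\subsection{Adding the reliability operator}

An \fde-formula cannot draw a reliable conclusion from the fact that some atom is unreliable. A formula with $\circ$ can, and this allows it to solve linear systems.

\begin{proposition}\label{prop:circ}
For every $G$ and every atom $i$, there is a formula $\psi_i$ over $\{\land,\lor,\neg,\circ\}$, of size $n^{O(\log n)}$, that has value $\vT$ at $(x,R)$ iff every $x'\in C$ with $x'_R=x_R$ has $x'_i=1$. For every $\eps$, it has the greatest reliable belief among all formulas that support $\at_i$.
\end{proposition}

\begin{proof}
The formulas $\at_a\land{\circ}\at_a$ and $\neg\at_a\land{\circ}\at_a$ take only the values $\vT$ and $\vF$, on which $\land,\lor,\neg$ are classical. These $2n$ bits encode $R$ and $x_R$. The required condition says that the linear system $x'\in C$, $x'_R=x_R$, $x'_i=0$ has no solution, which is a comparison of two ranks. Rank over $\mathbb F_2$ is computed by Boolean circuits of bounded fan-in and depth $O(\log^2n)$~\cite{mulmuley}. Unfolding such a circuit gives $\psi_i$.

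Clearly $\psi_i$ supports $\at_i$. If the system has a solution $x'$, then every formula has the same value at $(x,R)$ and at $(x',R)$. So no formula that supports $\at_i$ has value $\vT$ there.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $(\ell,r)=(3,6)$, so that $\ebp\approx0.4294$ and $\emap\approx0.4881$. Let $\ebp<\eps<\emap$ and $\delta>0$. There is $c>0$ such that, w.h.p., for all but $\delta n$ atoms $i$:
\begin{enumerate}
\item some formula over $\{\land,\lor,\neg,\circ\}$ of size $n^{O(\log n)}$ supports $\at_i$ and has reliable belief at least $1/2-\delta$;
\item every \fde-formula of size at most $\exp(cn^{1/7})$ that supports $\at_i$ has reliable belief less than $0.4$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:known} and Markov's inequality, w.h.p.\ all but $o(n)$ atoms are determined by $x_R$ with probability at least $1-\delta$. As in the proof of Theorem~\ref{thm:main}, $x_i$ is uniform for all but $\delta n/3$ atoms. So the first item follows from Proposition~\ref{prop:circ}. The minimum that defines $\ebp$ is attained at $z_*\approx0.2606$, and therefore $\sigma(\eps)\geq z_*(1-(1-z_*)^5)>0.202$. The second item follows from Theorem~\ref{thm:main}, applied with $\min(\delta/2,0.001)$ in place of $\delta$.
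\end{proof}

\begin{example}\textbf{[Cross-checked records]}
A large database stores binary records. Each record takes part in three randomly arranged parity checks of six records. If $42\%$ of the records are unreliable, \fde-formulas of bounded size certify almost all the true ones. If $44\%$ are unreliable, the reliable records still determine almost everything. Yet sound \fde-formulas of size up to $\exp(cn^{1/7})$ now miss, on average, more than a fifth of the true records. Formulas of quasi-polynomial size that use $\circ$ miss almost none.
\end{example}

\section{Final Remarks}\label{sec:final}

We have determined how much reliable belief \fde-formulas of size up to $\exp(cn^{1/7})$ can attain over a random regular parity theory, at every rate except $\ebp$. Within this range of sizes, nothing improves on unit propagation. The result also gives a quantitative reason for having $\circ$ in the object language: for $(3,6)$-regular theories it raises the rate of unreliability that formulas of quasi-polynomial size can withstand.

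Several questions remain. The exponent $1/7$ comes only from Proposition~\ref{prop:compare}, since the seeds are $\Omega(n)$-wise uniform, and we have not tried to optimize it. Our size measure counts repeated subformulas, so the lower bound covers monotone circuits of fan-in two and depth at most $cn^{1/7}$, but not circuits of arbitrary depth. We have treated reliable belief alone, and have not determined how much reliable belief and reliable disbelief a single formula can attain together. Finally, the construction of the seeds uses linearity and the fact that unit propagation has only one jump. It would be interesting to know whether local propagation remains optimal for irregular parity theories with several jumps, or for sparse theories that are not linear.

\end{document}
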